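# Local rules for Gibbs states and ground states of Gaussian diluted spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the diluted $p$-spin model with Gaussian couplings on Poissonian hypergraphs, including the Viana–Bray case $p=2$. We prove that, at every connectivity and every temperature including zero, the bond variables $J_\mu S_{i_1}\cdots S_{i_p}$ of an equilibrium configuration can be generated approximately by a local rule from independent noise. As $N\to\infty$, radius $R$ gives a mean square error per bond of at most $7/\sqrt R$. For even $p$, the joint law of the couplings and an exact ground state, or Gibbs sample, converges locally to a factor of i.i.d. on the limiting hypertree. For odd $p$ this holds along subsequences. The statements involve no perturbation of the Hamiltonian and no assumption on replica symmetry breaking. For Gaussian couplings on an arbitrary hypergraph we obtain an analogous approximation by polynomials of bounded degree.

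## 1. Introduction

Spin glasses on sparse random hypergraphs are the simplest mean field models in which a spin has finitely many neighbors. Their ground states solve random optimization problems. The cavity method [1] describes their low temperature phase through a hierarchy of pure states, with a nested family of probability distributions as order parameter.

Franz and Leone [2], extending the interpolation of Guerra [3], proved for even $p$ that the replica symmetric and one-step solutions bound the free energy. Panchenko and Talagrand [4] treated any number of steps, and the matching bound was obtained in 2026 [5, 6]. The equilibrium configurations themselves are described less directly. Coja-Oghlan and Perkins [7] decompose the Gibbs measure into Bethe states. Panchenko [8] derives the Mézard–Parisi ansatz for limits that satisfy the Franz–De Sanctis identities. In both descriptions, a configuration is reached through a global choice of state.

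This global step might seem unavoidable. Local algorithms, whose limits are called *factors of i.i.d.*, provably miss the optimum of several such problems [9], including the unweighted $p$-spin model with even $p\ge4$ and large connectivity [10]. Not every process realized on a sparse random graph is a factor of i.i.d. [9, 11]. The usual way of generating an instance together with a solution, quiet planting [12], stops at the condensation transition [13].

We show that, for Gaussian couplings, the global step disappears when couplings and spins are generated together. A local algorithm on the given hypergraph reproduces their joint law to any accuracy, however replica symmetry is broken. The radius it needs is bounded independently of $p$, the connectivity and the temperature. In particular, the pattern of frustrated bonds in an exact ground state is a local function of independent noise, up to a small error.

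The idea is to look at the disorder from an equilibrium configuration. In that gauge its law is log-concave, so it can be generated by a contracting diffusion. Removing one clause then moves the whole output by a bounded amount, although it may change the ground state of a fixed sample completely. On a random hypergraph, this stability forces locality.

Several ingredients are borrowed. Gauge transformations are classical [14]. Obtaining convexity from a transitive symmetry is central to recent work on non-convex fully connected models [15], and we do not claim the log-concavity in Lemma 4 as new. The diffusion is Föllmer's [16], and our stability estimate adapts Lehec's proof of Talagrand's inequality [17]. Nam, Sly and Zhang [18] used a related diffusion to construct the free Ising measure on a tree as a factor of i.i.d. in a high temperature range.

Section 2 fixes the notation. Section 3 states the results and proves the bounds, and Section 4 concludes. The appendices contain a self-averaging estimate and the thermodynamic limit for even $p$.

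## 2. Notations

Fix $p\ge2$ and $\alpha>0$, and let $M=\lfloor\alpha N\rfloor$. The hypergraph $G$ consists of $M$ clauses $\mu=(i_1^\mu,\dots,i_p^\mu)$, whose entries are independent and uniform in $\{1,\dots,N\}$. For $S\in\{\pm1\}^N$ the Hamiltonian is
$$\mathcal H_J(S)=-\sum_{\mu=1}^M J_\mu\tau_\mu(S),\qquad \tau_\mu(S)=S_{i_1^\mu}\cdots S_{i_p^\mu},$$
where $J$ has the standard Gaussian law $\gamma$ on $\mathbb R^M$. A Poissonian $M$, as in [2], differs by $O(\sqrt N)$ clauses. By (7) below, this does not affect our results.

We use the following objects.

- **Gibbs measure.** It is denoted by $\omega_J$, with partition function $Z$ and inverse temperature $\beta\in(0,\infty]$. For $\beta=\infty$ it is uniform on the ground states.
- **Bond variables.** They are $x_\mu=J_\mu\tau_\mu(S)$, where $J\sim\gamma$ and $S\sim\omega_J$. Their law for fixed $G$ is $\nu_G^\beta$. A bond is frustrated when $x_\mu<0$.
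- **Balls.** Each clause carries an independent Brownian path $B_\mu$ on $[0,1]$. Two clauses are adjacent if they share a site. The ball of radius $r$ around $\mu$ consists of the clauses at distance at most $r$, with their paths, up to renaming of sites and clauses. Its *inner sites* are those of the clauses at distance less than $r$.
- **The hypertree.** The ball around a given clause converges in total variation to the ball around the root $o$ of a hypertree $\mathbb T$. In $\mathbb T$, each site belongs to a Poisson$(\alpha p)$ number of further clauses.
- **Rules and factors.** A *rule of radius $R$* is a quantity $\phi(\mu)$ equal to $B_\mu(1)$ plus a bounded measurable function of the ball of radius $R$ around $\mu$. A *factor of i.i.d.* is a square integrable function $\Phi$ of the rooted hypertree with its paths. It is evaluated at any clause by taking that clause as the root.

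We say that a vector $x=x(G,B)$ *converges to the factor* $\Phi$ if there are rules $\phi_m\to\Phi$ in $L^2(\mathbb T)$ with
$$\lim_{m\to\infty}\limsup_{N\to\infty}\frac1M\sum_\mu E\,(x_\mu-\phi_m(\mu))^2=0 .$$
This implies local weak convergence of $(G,B,x)$ to $(\mathbb T,B,\Phi)$.

Relative entropy is written $D(\cdot\|\cdot)$. We use three standard facts.

1. Gaussian convolution preserves log-concavity. If $\nu$ has a log-concave density with respect to $N(0,tI)$, then $\mathrm{Var}_\nu f\le t\int|\nabla f|^2d\nu$ [19].
2. Suppose $\nu$ has a log-concave density with respect to $\gamma$. Then any $\nu'$ can be coupled to $\nu$ with $E|x-x'|^2\le2D(\nu'\|\nu)$ [20, 21]. The optimal transport map from $\gamma$ to $\nu$ is a 1-Lipschitz gradient of a convex function [22].
3. (Efron–Stein.) If $F$ is a function of independent variables and $F_j$ does not depend on the $j$-th, then $\mathrm{Var}\,F\le\sum_jE(F-F_j)^2$.

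## 3. The general strategy

We interpolate between independent Gaussians and the bond variables by a diffusion driven by the paths $B_\mu$. Its endpoint $x(G,B)$, defined in Section 3.2, has exactly the law $\nu_G^\beta$ for every $G$. We then prove that this endpoint is nearly local.

**Theorem 1.** *Let $p\ge2$, $\alpha>0$ and $0<\beta\le\infty$. For every integer $R\ge1$ there are rules $\phi_N$ of radius $R$ such that*
$$\limsup_{N\to\infty}\frac1M\sum_\mu E\,(x_\mu-\phi_N(\mu))^2\le\min\Big\{\frac{2\beta}R,\frac7{\sqrt R}\Big\}.\tag{1}$$
*Every sequence of sizes has a subsequence along which $x$ converges to a factor of i.i.d.*

**Theorem 2.** *If in addition $p$ is even, $x$ converges to a factor of i.i.d. $\Phi$ along the whole sequence. For $\beta<\infty$ it has the form $\Phi=B_o(1)+\int_0^1u_o(t)\,dt$, where $u_o(t)$ is a factor of the paths up to time $t$, and*
$$\lim_{N\to\infty}\frac1NE\log Z=\log2+\frac{\alpha\beta^2}2-\frac\alpha2\,E\int_0^1(\beta-u_o(t))^2dt.\tag{2}$$

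By [5, 6], the left side of (2) is the Mézard–Parisi value.

To recover couplings and spins, draw $S$ uniformly and independently, and put $J_\mu=x_\mu\tau_\mu(S)$. By Lemma 4 below, $J$ is exactly i.i.d. Gaussian and $S$ is an exact sample from $\omega_J$. The local limits of $(J,S)$ are therefore factors of i.i.d. too, with the spins included in the noise.

Replacing $x_\mu$ by $\phi(\mu)$ gives couplings $\hat J$ produced by a local algorithm, with $E|J-\hat J|^2\le\varepsilon M$ for any prescribed $\varepsilon$ and large $N$. At $\beta=\infty$, the planted $S$ misses the optimum of $\hat J$ by at most $2\sqrt\varepsilon M$ in expectation. For even $p$, one rule serves all large $N$.

When the hypergraph is not random, the same convexity gives polynomials in place of local rules.

**Theorem 3.** *Let $\mathcal H_J(S)=-\sum_\mu a_\mu J_\mu\prod_{i\in A_\mu}S_i$, with any finite family of sets $A_\mu\subset\{1,\dots,N\}$, any weights $a_\mu>0$, and $J\sim\gamma$. Let $x_\mu=J_\mu\prod_{i\in A_\mu}S_i$ with $S\sim\omega_J$ and $0<\beta\le\infty$. For every $d\ge1$ there are a polynomial map $P$ of degree at most $d$ and a coupling of $x$ with $g\sim\gamma$ such that*
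$$E|x-P(g)|^2\le\frac{2N\log2}{d+1}.$$

In the Sherrington–Kirkpatrick and Edwards–Anderson models $\sum a_\mu^2=O(N)$. This error then changes all energies by $O(N/\sqrt d)$ in expectation. We do not claim that $P$ can be found efficiently.

### 3.1 The gauge-fixed measure

In this subsection and the next, $G$ is arbitrary and fixed. For a set $\Delta$ of clauses, $\nu_{G-\Delta}^\beta$ denotes the bond law with these clauses deleted, completed by independent Gaussians in the coordinates of $\Delta$.

**Lemma 4.** *The configuration $S$ is uniform and independent of $x$. The density $\rho=d\nu_G^\beta/d\gamma$ is log-concave and at most $2^N$. Moreover,*
$$D(\nu_G^\beta\|\nu_{G-\Delta}^\beta)\le\beta|\Delta|\quad(\beta<\infty),\qquad D(\nu_G^\beta\|\nu_G^b)\le\frac{2M}{3b}\quad(0<b<\beta\le\infty).\tag{3}$$

*Proof.* For fixed $S$, the change of variables $J\mapsto x$ preserves $\gamma$, and $\omega_J(S)=\omega_x(\mathbf 1)$. Hence the joint density of $(x,S)$ does not depend on $S$, and $\rho(x)=2^N\omega_x(\mathbf 1)$. For finite $\beta$,
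$$\log\rho(x)=N\log2+\beta\sum_\mu x_\mu-\log\sum_Se^{\beta\sum_\mu x_\mu\tau_\mu(S)},\tag{4}$$
which is concave. For $\beta=\infty$, $\rho$ is almost everywhere a multiple of the indicator of the convex cone
$$\Big\{x:\sum_\mu x_\mu(1-\tau_\mu(S))\ge0\text{ for all }S\Big\}.$$

By the same change of variables, each quantity in (3) is the $J$-average of the relative entropy of the corresponding Gibbs measures. If $\omega'$ is the Gibbs measure without $\Delta$, the first equals
$$\beta\sum_{\mu\in\Delta}E\,J_\mu\omega(\tau_\mu)-E\log\omega'\big(e^{\beta\sum_{\mu\in\Delta}J_\mu\tau_\mu}\big).$$
The sum contributes at most $\beta|\Delta|$. The expected logarithm is nonnegative by Jensen's inequality.

For the second bound, let $\bar\omega^\beta$ be the law of $(\tau_\mu)_\mu$. Both Gibbs measures are uniform on the fibers of $\tau$, and the mean energy decreases with $\beta$. Therefore
$$D(\omega^\beta\|\omega^b)\le\bar\omega^\beta(-\log\bar\omega^b)\le\bar\omega^b(-\log\bar\omega^b).$$
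This entropy is at most the sum of the entropies of the single $\tau_\mu$. Unless $\tau_\mu$ is constant, $\omega^b(\tau_\mu)=\tanh(bJ_\mu+h)$ with $h$ independent of $J_\mu$. Its mean entropy is thus at most
$$\frac1{b\sqrt{2\pi}}\int_{\mathbb R}(\log2\cosh y-y\tanh y)\,dy=\frac{\pi^2}{6b\sqrt{2\pi}}<\frac2{3b}.\qquad\square$$

### 3.2 The interpolating diffusion

Let $\nu=\rho\gamma$ with $\rho$ bounded and log-concave. For $t<1$ and $g\sim\gamma$, set
$$u(t,y)=\nabla\log E\rho(y+\sqrt{1-t}\,g),\qquad X(t)=B(t)+\int_0^tu(s,X(s))\,ds.\tag{5}$$
We have $-(1-t)^{-1}I\le\nabla u\le0$. The upper bound is log-concavity. The lower bound holds because $\nabla u+(1-t)^{-1}I$ is a positive multiple of a covariance matrix.

Thus (5) has a unique strong solution. Its law is Wiener measure weighted by $\rho(X(1))$ [16, 17]. In particular $X(1)\sim\nu$, and given $X(1)$ the path is a Brownian bridge. Writing $u(t)=u(t,X(t))$ and $\mathcal F_t$ for the Brownian filtration, we also have
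$$E[X(1)|\mathcal F_t]=X(t)+(1-t)u(t),\qquad E\int_0^1|u(t)|^2dt=2D(\nu\|\gamma).\tag{6}$$

**Lemma 5.** *If $X$ and $X'$ correspond to two such laws $\nu$ and $\nu'$ and to the same $B$, then $E|X(1)-X'(1)|^2\le2D(\nu\|\nu')$.*

*Proof.* Since $\nabla u'\le0$,
$$\tfrac12\tfrac d{dt}|X-X'|^2\le\langle X-X',\,u(t,X)-u'(t,X)\rangle .$$
Hence $|X(t)-X'(t)|\le\int_0^t|u-u'|(s,X(s))\,ds$. By Girsanov's formula, $\frac12E\int_0^t|u-u'|^2(s,X(s))\,ds$ is the relative entropy of the path laws up to time $t$. This is at most the relative entropy of the full path laws, which is $D(\nu\|\nu')$. Apply Cauchy–Schwarz and let $t\to1$. $\square$

We define $x(G,B)=X(1)$ for $\nu=\nu_G^\beta$, and put $\psi=x-B(1)$. This construction commutes with renaming sites and clauses.

Let $\beta<\infty$, and let $\psi^{-\Delta}$ be the same vector for $G-\Delta$. It does not depend on the entries of the clauses in $\Delta$. Lemmas 4 and 5 give, for every $G$,
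$$E_B|\psi-\psi^{-\Delta}|^2\le2\beta|\Delta|.\tag{7}$$

By (4), $\partial_\mu\log\rho\in[0,2\beta]$, so $u_\mu$ and $\psi_\mu$ also lie in $[0,2\beta]$. Now drive (5) by two arbitrary continuous paths $B,B'$, and put $Y=X-B$ and $Y'=X'-B'$. Monotonicity of $u$ gives
$$\tfrac12\tfrac d{dt}|Y-Y'|^2\le-\langle B-B',\,u(t,X)-u(t,X')\rangle .$$
Consequently
$$|\psi(G,B)-\psi(G,B')|^2\le4\beta\sum_\mu\|B_\mu-B'_\mu\|_\infty.\tag{8}$$

### 3.3 The finite temperature bound

From now on $G$ is random. The clauses are exchangeable, so it suffices to consider clause 1.

**Proposition 6.** *Let $\beta<\infty$, $R\ge1$ and $\delta>0$. There is a finite set of rules of radius $R$, independent of $N$, such that for every large $N$ one of them satisfies $E(x_1-\phi(1))^2\le2\beta/R+\delta$.*

*Proof.* **Choice of the radius.** Put
$$I_N(r)=E\sum_{f:\ \mathrm{dist}(1,f)=r}(\psi_1-\psi_1^{-f})^2 .$$
Summing (7) over single clauses $f$ and using exchangeability gives $\sum_{r\ge1}I_N(r)\le2\beta$. So for each $N$ some $r\le R$ has $I_N(r)\le2\beta/R$. It suffices to approximate $\psi_1$, for each fixed $r$, with error close to $I_N(r)$.

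**Classes.** Fix $\varepsilon>0$. Choose $n$ so that the ball of radius $r$ in $\mathbb T$ has at most $n$ clauses with probability greater than $1-\varepsilon$. Partition $C[0,1]$ into countably many Borel cells of diameter at most $\eta=\varepsilon/(8\beta n)$.

The *class* $c_\mu$ is the ball of radius $r$ around $\mu$, with each path replaced by its cell. Choose a finite set $\mathcal C$ of tree classes with at most $n$ clauses, each of positive probability on $\mathbb T$, and of total probability greater than $1-\varepsilon$.

**Erasing the boundary.** Fix a large integer $k$. Let $U$ be the set of sites of the clauses at distance less than $r$ from the clauses $\{1,\dots,k\}$. Let $\Gamma$ be the set of clauses at distance exactly $r$ from them. In the clauses of $\Gamma$, replace every entry outside $U$ by a star. Let $\mathcal K$ be generated by this starred array and all the paths.

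Filling the stars with any sites outside $U$ gives back the same $U$, $\Gamma$ and starred array. So, given $\mathcal K$, the erased entries are independent and uniform outside $U$.

Put $g_j=E[\psi_j|\mathcal K]$. Efron–Stein, with one variable for each clause of $\Gamma$, gives
$$E(\psi_1-g_1)^2\le\sum_{j=1}^kE\sum_{f:\ \mathrm{dist}(j,f)=r}(\psi_1-\psi_1^{-f})^2\le I_N(r)+O(k/N).\tag{9}$$
Indeed, in a term with $j\ge2$ we may average the index 1 over all $\mu\ne j$. By (7), that term is at most $2\beta/(M-1)$ times the mean number of clauses at distance $r$ from $j$, which is bounded in $N$.

**Symmetry.** Read the stars as distinct new sites, and let $\bar c_j$ be the resulting class of $j\le k$. It is $\mathcal K$-measurable and equals $c_j$ with probability $1-o(1)$. With probability $1-o(1)$, the $k$ balls read in this way are disjoint trees.

On this last event, suppose $\bar c_j=\bar c_1\in\mathcal C$. Exchanging the two balls renames sites of $U$ and clauses. It fixes the starred array and preserves the law of the erased entries. It alters at most $2n$ paths, each by at most $\eta$. By (8),
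$$(g_1-g_j)^2\le8\beta n\eta=\varepsilon .$$
Thus, when $\bar c_1=c\in\mathcal C$, the variable $g_1$ is within $\sqrt\varepsilon$ of
$$\frac{E\big[\,k^{-1}\sum_{j\le k}\psi_j\mathbf 1_{\bar c_j=c}\,\big|\,\mathcal K\big]}{k^{-1}\sum_{j\le k}\mathbf 1_{\bar c_j=c}}.\tag{10}$$

**Self-averaging.** Let $A_c=M^{-1}\sum_\mu\psi_\mu\mathbf 1_{c_\mu=c}$. By exchangeability, the average inside the numerator of (10) differs from $A_c$ by $O(k^{-1/2})+o(1)$ in $L^2$. Appendix A shows that $\mathrm{Var}\,A_c\to0$. The same statements hold with $\psi_\mu$ replaced by 1.

Since $P(c_1=c)$ has a positive limit, the difference between (10) and the number $a_N(c)=E[\psi_1|c_1=c]$ tends to zero in probability, as $N\to\infty$ and then $k\to\infty$. Set $a_N=0$ outside $\mathcal C$. Both $g_1$ and $a_N$ lie in $[0,2\beta]$, so
$$\limsup_{k\to\infty}\limsup_{N\to\infty}E(g_1-a_N(c_1))^2\le(1+4\beta^2)\varepsilon .$$
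Together with (9), this shows that the rule $B_\mu(1)+a_N(c_\mu)$ has $L^2$ error at most
$$\sqrt{I_N(r)}+\sqrt{(1+4\beta^2)\varepsilon}+o(1).$$
Take $\varepsilon$ small and round the finitely many numbers $a_N(c)$ to a fine grid. $\square$

Each of these rules reads a bounded number of clauses and consults a finite table.

### 3.4 The bound at all temperatures

*Proof of Theorem 1.* If $\beta\le\sqrt R$, then $2\beta/R<7/\sqrt R$, and Proposition 6 gives (1) on letting $\delta\to0$ slowly with $N$.

If $\beta>b=\sqrt R$, Lemmas 4 and 5 give $E|x^\beta-x^b|^2\le4M/(3b)$. The rules for inverse temperature $b$ then have asymptotic error at most
$$\Big(\sqrt{4/(3b)}+\sqrt{2b/R}\Big)^2<\frac7{\sqrt R}.$$
For finite $\beta$ we use the better of the two families. This proves (1).

We have also shown that, for each $m$, a finite set of rules achieves $L^2$ error at most $1/m$ for all large $N$. By a diagonal argument, along a subsequence a single rule $\phi_m$ eventually does so, for every $m$. Convergence of the balls gives $\|\phi_m-\phi_{m'}\|_{L^2(\mathbb T)}\le1/m+1/m'$. The limit of the $\phi_m$ is the required factor. $\square$

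*Proof of Theorem 2.* Let $\beta<\infty$. Appendix B shows that a subsequential limit $\Phi$ is determined by the law of the bond process it produces on $\mathbb T$. Appendix C shows that, for even $p$, this law does not depend on the subsequence. So the whole sequence converges. The case $\beta=\infty$ follows from the uniform bound $E|x^\infty-x^b|^2\le4M/(3b)$.

Finally, average (4) under $\nu_G^\beta$. The partition function is gauge invariant, so (6) gives
$$E\log Z=N\log2+\sum_\mu E\int_0^1\big(\beta u_\mu(t)-\tfrac12u_\mu(t)^2\big)dt .$$
The drifts are bounded and converge to factors by Appendix B. This yields (2). $\square$

### 3.5 Arbitrary hypergraphs

*Proof of Theorem 3.* As in Lemma 4, the law $\nu$ of $x$ has a log-concave density bounded by $2^N$. Let $T$ be the optimal map from $\gamma$ to $\nu$, so that $0\le\nabla T\le I$. Change of variables and Gaussian integration by parts give, as in [20],
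$$N\log2\ge D(\nu\|\gamma)=\tfrac12E|T(g)-g|^2+E\big[\mathrm{Tr}(\nabla T-I)-\log\det\nabla T\big].$$
For $0<\lambda\le1$ we have $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$. Hence $E\|\nabla T-I\|_{\rm HS}^2\le2N\log2$.

If $T(g)-g=\sum_jT_j(g)$ is the Hermite expansion, this says $\sum_jj\,E|T_j|^2\le2N\log2$. Take $x=T(g)$ and $P(g)=g+\sum_{j\le d}T_j(g)$. $\square$

## 4. Summary and conclusions

In the Gaussian diluted $p$-spin model, the joint law of the couplings and one equilibrium configuration is local, with a bound uniform in all the parameters. For even $p$ it has a thermodynamic limit, even for exact ground states, and this limit is a factor of i.i.d. The rule produces the couplings and does not take them as input. The result is therefore compatible with the failure of local algorithms on a given sample.

The locality bound needs no positivity of multi-overlaps, which was the obstacle to odd $p$ in [2]. Parity enters only in Appendix C, and we have not proved uniqueness of the limit for odd $p$. Log-concavity is essential to the method, so couplings $\pm1$ and $K$-SAT are not covered. On deterministic hypergraphs we obtain only the polynomial approximation of Theorem 3.

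## Appendix A. Self-averaging of $A_c$

Let $z_1,\dots,z_M$ be i.i.d. in a separable metric space, with $E\,d(z_1,z_2)^2$ bounded independently of $N$. Put $\bar d(z,z')=M^{-1}\sum_\mu d(z_\mu,z'_\mu)$. We claim that
$$|A(z)-A(z')|\le C\,\bar d(z,z')^{1/2}\ \text{ for all }z,z'\quad\Longrightarrow\quad\mathrm{Var}\,A=O(M^{-1/2}).\tag{11}$$
The function $A_K(z)=\inf_{z'}[A(z')+K\bar d(z,z')]$ is within $C^2/(4K)$ of $A$. It is $K$-Lipschitz for $\bar d$, so its variance is $O(K^2/M)$ by Efron–Stein. Taking $K=M^{1/4}$ proves (11).

Next, changing the entries or the cell of one clause alters $\{\mu:c_\mu=c\}$ by a bounded number of elements. To see this, suppose $\mu$ has class $c$ in exactly one of the two configurations. In that configuration, the old or the new version of the clause contains an inner site of the ball around $\mu$. So $\mu$ is reached from one of at most $2p$ sites, in at most $r$ steps, through sites of degree at most $n$.

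For fixed $G$, this observation and (8) show that $A_c$ satisfies the hypothesis of (11) as a function of the paths. The metric is the uniform distance plus the indicator of lying in different cells. Hence $E\,\mathrm{Var}(A_c|G)\to0$.

If $G$ and $G'$ differ in $\ell$ clauses, compare both with their common part. By (7), $E_B|\psi(G)-\psi(G')|^2\le8\beta\ell$. So $E[A_c|G]$ satisfies the hypothesis of (11) for the discrete metric on clauses. Thus $\mathrm{Var}\,A_c\to0$.

## Appendix B. The bond law determines the factor

Let $\beta<\infty$, and suppose $x$ converges to $\Phi$ along a subsequence. Include the hypergraph in $\mathcal F_t$.

Conditioning on $\mathcal F_t$ is a contraction in $L^2$ and preserves locality. So $m_\mu(t)=E[x_\mu|\mathcal F_t]$ is approximated by local functions, uniformly in $t$. By (6),
$$dX_\mu=\frac{m_\mu-X_\mu}{1-t}\,dt+dB_\mu,\qquad u_\mu=\frac{m_\mu-X_\mu}{1-t}.$$
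These relations are linear and involve one coordinate. Hence $X(t)$ and $u(t)$ converge to factors on $\mathbb T$ for every $t<1$. The limits satisfy the same relations, with $0\le u\le2\beta$ and $X_o(1)=\Phi$.

The bridge property also passes to the limit. The law of $(\mathbb T,X)$ is therefore determined by that of $(\mathbb T,X(1))$.

We claim that, for almost every $t$, $u_o(t)$ is a function of $(\mathbb T,X(t))$. If so, then
$$u_o(t)=\frac{E[X_o(1)\mid\mathbb T,X(t)]-X_o(t)}{1-t}.$$
Thus $B=X-\int u$ is a function of $(\mathbb T,X)$ determined by the bond law. So is the joint law of $(\mathbb T,B,X(1))$, and hence $\Phi$.

To prove the claim, return to finite $N$ and write $H(t)=\nabla u(t,X(t))$. Itô's formula applied to (6) gives
$$x_1=E[x_1|G]+\sum_f\int_0^1\big(\delta_{1f}+(1-t)H_{1f}(t)\big)\,dB_f(t).$$
The representation of a rule of radius $R$ contains no $dB_f$ with $\mathrm{dist}(1,f)>R$. By Itô's isometry and Theorem 1,
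$$\limsup_N\ E\int_0^1(1-t)^2\sum_{f:\ \mathrm{dist}(1,f)>R}H_{1f}(t)^2\,dt\le\frac{2\beta}R .$$

Let $y$ be the restriction of $X(t)$ to the ball of radius $R$, and put $h_G(t)=E[u_1(t)|G,y]$. Given $G$ and $y$, the other coordinates of $X(t)$ have a log-concave density with respect to $N(0,tI)$. Fact 1 of Section 2 therefore gives
$$\limsup_N\int_0^1(1-t)^2E(u_1(t)-h_G(t))^2dt\le\frac{2\beta}R.\tag{12}$$

Let $\nu_{G,R}$ be the marginal of $\nu_G^\beta$ on the ball. The bridge property yields
$$h_G(t)=\frac{\int(x_1-y_1)\,e^{-|y-tx|^2/(2t(1-t))}\,\nu_{G,R}(dx)}{(1-t)\int e^{-|y-tx|^2/(2t(1-t))}\,\nu_{G,R}(dx)} .$$
For $0<t<1$ this is jointly continuous in $y$ and $\nu_{G,R}$, with the weak topology on measures.

Replacing $x$ by an accurate rule changes $\nu_{G,R}$ little in probability, and makes it a function of the shape of a finite ball. So $h_G(t)$ converges in law, jointly with $u_1(t)$, to a function of $(\mathbb T,X(t))$. Both variables are bounded, and (12) passes to the tree. Letting $R\to\infty$ proves the claim.

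## Appendix C. The thermodynamic limit for even $p$

Let $p$ be even, $\beta<\infty$, and take $M$ Poissonian. We prove that the local law of $(G,x)$ converges. We combine the interpolation of [23] and [2, Appendix C] with auxiliary clauses, in the spirit of [24]. Log-concavity lets us remove these clauses at the end.

**Auxiliary clauses.** Let $f_k:\{\pm1\}^{\ell_k}\to[0,1/4]$, $k\ge1$, list every rational-valued function of every arity infinitely often. Fix $\lambda>0$ and $t_k\in[1-1/k,1]$, and put $\lambda_k=\lambda2^{-k}/\ell_k^2$. Multiply the Gibbs weight by the following factors, placed on independent uniform sites:

- a Poisson$(\lambda N)$ number of factors $1-\frac12\mathbf 1_{S_i=S_j}$;
- for each $k$, a Poisson$(\lambda_kN)$ number of factors $e^{-t_kf_k}=1-w_k$, where $0\le w_k\le1/4$.

Primes refer to this model.

**The free energy converges.** Interpolate linearly the Poisson intensities, from two separate systems of sizes $N_1$ and $N_2$ to one of size $N=N_1+N_2$. For $n$ replicas, let $\pi,\pi_1,\pi_2$ be the empirical laws of $(S_i^1,\dots,S_i^n)$ over all sites and over the two parts. Expanding the logarithms shows that the derivative of $E\log Z'$ is
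$$\sum_{n\ge1}\frac1n\,\Omega\big[N_1\Theta_n(\pi_1)+N_2\Theta_n(\pi_2)-N\Theta_n(\pi)\big].$$
Here $\Omega$ averages over replicas and disorder, and
$$\Theta_n(\pi)=\alpha\,E\tanh^n(\beta J)\Big(\int s^1\cdots s^n\,d\pi\Big)^p+\lambda2^{-n}\|\pi\|_2^2+\sum_k\lambda_k\int\prod_{a=1}^nw_k(s_1^a,\dots,s_{\ell_k}^a)\,d\pi^{\otimes\ell_k}.$$

The first term vanishes for odd $n$ and is convex for even $n$, because $p$ is even. In a direction $v$, the second derivative of the middle term is $2\lambda2^{-n}\|v\|_2^2$. That of the last sum is bounded in absolute value by
$$\sum_k\lambda_k\ell_k^2\,4^{-n}\|v\|_1^2\le\lambda2^{-n}\|v\|_2^2 .$$
So $\Theta_n$ is convex, $E\log Z'$ is superadditive, and $N^{-1}E\log Z'$ converges.

**The Gibbs marginals converge.** The limit is convex in each $t_k$. By Fubini's theorem we can fix $(t_k)$ so that all its partial derivatives exist. By convexity, the derivatives at finite $N$ then converge.

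Let $\kappa_{N,\ell}$ be the random Gibbs marginal of the first $\ell$ spins. Poissonian integration by parts shows that the $k$-th derivative is
$$-\lambda_k\,E\,\frac{\kappa_{N,\ell_k}(f_ke^{-t_kf_k})}{\kappa_{N,\ell_k}(e^{-t_kf_k})}+o(1).$$
The functions $t_kf_k$ of arity $\ell$ are dense among those with values in $[0,1/4]$. So all subsequential limits $\kappa$ of $\kappa_{N,\ell}$ give the same function $\Lambda(f)=E[\kappa(fe^{-f})/\kappa(e^{-f})]$ on that set. Moreover,
$$\int_0^1\Lambda(sf)\,\frac{ds}s=-E\log\kappa(e^{-f}).$$
This determines $E\log(1-s\kappa(w))$ for every $w\ge0$ and all small $s>0$. It therefore determines all moments $E\kappa(w)^n$, and with them the law of $\kappa$. Hence $\kappa_{N,\ell}$ converges in law for every $\ell$.

**Local observables.** Let $h$ be a bounded Lipschitz function of the bond variables in the ball around a random $p$-spin clause, vanishing unless the ball has a given tree shape. Conditionally on this shape, with probability $1-O(\lambda)$ no auxiliary clause meets an inner site.

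On that event, delete the clauses of the ball and its inner sites. Up to $o(1)$ in total variation, what remains is the auxiliary model on $N-O(1)$ sites. The $\ell$ leaves of the ball are uniform sites of this system, and the couplings of the ball are independent of it. The Gibbs average of $h$, integrated over these couplings, is a bounded continuous function of the marginal on the leaves. Therefore
$$\limsup_NE'h-\liminf_NE'h=O(\lambda).$$

**Removing the auxiliary clauses.** The relative entropy of $\omega'$ with respect to $\omega$ is at most the oscillation of the logarithm of the added weight. The mean of this oscillation is at most $\lambda N(\log2+1/4)\le\lambda N$. Hence the law $\nu'_G$ of the bond variables given $G$ satisfies
$$E\,D(\nu_G'\|\nu_G^\beta)\le\lambda N .$$
By Fact 2 there is a coupling with $E|x-x'|^2\le2\lambda N$. Each clause belongs to boundedly many balls of the given shape, so $|Eh-E'h|=O(\sqrt\lambda)+o(1)$. Letting $\lambda\to0$ shows that $Eh$ converges.
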